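# The Price of Decentralization under Conditional Value at Risk Limits: Sharp Asymptotics for Independent Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A headquarters delegates portfolio selection in $m$ independent markets to privately informed, risk-neutral affiliates, and gives each a budget and $d$ conditional value at risk (CVaR) limits. It seeks a target expected return with the least firm-wide CVaR of the unexpected loss, in the worst case over the affiliates' types. We study the largest ratio between the values of this bilevel problem and its high point relaxation, at a fixed confidence level and as $m\to\infty$. When the headquarters may also prescribe the Rockafellar–Uryasev threshold of each limit, we obtain an asymptotically exact formula, uniformly in $d$. The ratio is an explicit multiple of $m^{1/(2d)}$ for fixed $d$, and $\sqrt{(d/2)\sinh((\ln m)/d)}$ when $d\to\infty$. Without prescribed thresholds it is between one and two times as large. Hence no number of CVaR limits beats $(1-o(1))\sqrt{(\ln m)/2}$. A single-level program, linear for constant fees and finitely many scenarios, attains the optimal guarantee. We also show that a bounded ratio requires polynomially many comonotonic additive limits of any kind, whereas one smoothed limit suffices.

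*Keywords:* Decentralized portfolio optimization; Conditional value at risk; Risk limits; Bilevel programming; Convex order

## 1. Introduction

Sharpe (1981) asked how an investor should instruct several specialized managers so that their separate choices add up to a good portfolio. In banks and investment companies, the working answer is a system of limits. Each unit receives a budget and a ceiling on its stand-alone risk, and is otherwise free.

Nasini et al. (2022) model this arrangement as a game between a multinational investment company (MIC) and specialized agents (SAs) with private types, regulated by a CVaR limit. They prove that the game is equivalent to its high point relaxation, in which the MIC selects the portfolios itself. Delegation is free in their model because the MIC measures risk by the largest local CVaR, which is the quantity that its limit controls. The company, however, bears the *sum* of the local losses.

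This paper asks what delegation costs when the MIC cares about the CVaR of that sum, and which limits make the cost smallest. We call the worst-case ratio of delegated to centralized risk, at the same return target, the *price of decentralization*. For $m$ independent markets, a fixed confidence level and $d$ limits per SA, there are three groups of results.

- We determine the price up to a factor $1+o(1)$ as $m\to\infty$, uniformly in $d$, when the MIC may prescribe the threshold in each CVaR constraint. For ordinary CVaR limits we determine it up to a factor $2+o(1)$. One limit costs order $m^{1/2}$, two cost $m^{1/4}$ and three cost $m^{1/6}$. With arbitrarily many, the price is still $(1+o(1))\sqrt{(\ln m)/2}$.
- A single-level program attains the optimal guarantee without enumerating joint scenarios or type profiles. We also isolate the role of private information. With one type per market and prescribed thresholds, the price tends to one exactly when $d/\ln m\to\infty$.
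- Value at risk, weighted CVaR and all other comonotonic additive limits have unbounded price unless their number is polynomial in $m$. One smoothed limit has bounded price, and a menu of smoothed limits whose size is independent of $m$ has price at most $1+\varepsilon$.

Section 2 reviews earlier work and Section 3 sets up the game. Section 4 states the main theorem. Sections 5 and 6 develop its upper and lower bounds, Section 7 treats other instruments, and Section 8 concludes. Appendix A contains every proof.

## 2. Literature review

Three lines of research bear on the question.

*Decentralized portfolio optimization.* Van Binsbergen et al. (2008) quantify the cost of delegation and reduce it through benchmarks. Mulvey & Erkan (2006) apply CVaR to decentralized risk management. Benita et al. (2019), Leal et al. (2020) and Nasini et al. (2022) develop bilevel formulations. We take the budgets, fees, private types and risk-neutral followers from the last of these papers, and change the leader's objective.

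*Risk limits and aggregation.* Dresel et al. (2003) study the allocation of value at risk limits when traders' exposures are unpredictable. Armstrong & Brigo (2019) show that value at risk and CVaR limits fail to restrain a tail-risk seeker. Nendel (2026) compares pooled and comonotonic aggregates of many given risks. Limits with a prescribed threshold are the integrated chance constraints of Klein Haneveld & van der Vlerk (2006). The order $\sqrt m$ for one limit is what subadditivity and the central limit theorem would suggest. To our knowledge, the best achievable guarantee as a function of the number of limits was not known, even in order of magnitude.

*Convex order and independent sums.* Scarf (1958) bounded stop-loss transforms in terms of the mean and variance. The resulting envelope is a Student law with two degrees of freedom (Müller & Stoyan 2002, Theorem 1.10.7; Das et al. 2021), whose infinite variance lies behind our logarithmic term. Mao et al. (2022) and Khribch & Chérief-Abdellatif (2026) study such envelopes for *given* classes of laws. Here the class is designed by the MIC and then exploited by the SAs. We use four known tools:

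- chord interpolation of convex functions, as in dual quantization (Pagès & Wilbertz 2012);
- a classical $L^1$ estimate for independent sums (see Johnson & Schechtman 1989);
- the replacement method of Lindeberg (1922);
- the mean central limit theorem of Goldstein (2010).

## 3. Baseline model

The MIC assigns budgets and limits without observing the SAs' types. Each SA then selects a portfolio.

Sets:

- $\{1,\dots,m\}$, the markets;
- $\mathcal T_k$, the finite set of types in market $k$.

Parameters:

- $\alpha\in(0,1)$, the firm-wide confidence level, and $r$, the return target;
- $p_{kt}>0$, the probability of type $t$ in market $k$;
- $\mathbf R_{kt}$, a finite-dimensional vector of integrable returns, with mean $\hat{\mathbf r}_{kt}$.

Decision variables:

- $z_k$, the budget of market $k$, together with $d$ limits for that market;
- $\mathbf x_{kt}$, the portfolio of type $t$ in market $k$.

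Functions:

- $\delta_k(z_k)\in(0,1]$, an arbitrary fee schedule;
- $X_{kt}=(\hat{\mathbf r}_{kt}-\mathbf R_{kt})^\top\mathbf x_{kt}$, the unexpected loss.

**Throughout, $\mathbf R_{1t_1},\dots,\mathbf R_{mt_m}$ are independent for every type profile.** Dependence within a market is unrestricted. The level $\alpha$ is fixed, $C$ denotes constants depending only on $\alpha$, and $o(1)$ refers to $m\to\infty$.

Following Rockafellar & Uryasev (2002), the CVaR of the unexpected part of a loss $X$ is
$$D_\alpha(X)=\min_\eta\Big\{\eta+\frac{\mathbb E(X-\eta)^+}{1-\alpha}\Big\}-\mathbb EX. \tag{1}$$
The firm-wide risk is
$$\rho(\mathbf x)=\max_{t_1,\dots,t_m}D_\alpha\Big(\sum_kX_{kt_k}\Big).$$

An *ordinary* CVaR limit is $D_{\alpha'}(X)\le\theta$, where the MIC chooses $\alpha'\in(0,1)$ and $\theta\ge0$. In a *pinned* limit the MIC also prescribes the threshold $\eta$ in (1). Such a limit takes the form $\mathbb E(X-\eta)^+\le\theta$, with $\theta\ge(-\eta)^+$. Limits may differ across markets but cannot depend on the type.

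The MIC chooses budgets and limits to solve the optimistic bilevel problem
$$\phi_d=\inf\ \rho(\mathbf x) \tag{2a}$$
subject to
$$\sum_{k,t}p_{kt}(1-\delta_k(z_k))\,\hat{\mathbf r}_{kt}^\top\mathbf x_{kt}\ge r, \tag{2b}$$
$$\mathbf z\ge0,\quad \mathbf 1^\top\mathbf z=1,\quad \mathbf x_{kt}\ge0,\quad \mathbf 1^\top\mathbf x_{kt}\le z_k, \tag{2c}$$
$$\mathbf x_{kt}\text{ maximizes }\delta_k(z_k)\hat{\mathbf r}_{kt}^\top\mathbf x_{kt}\text{ under the budget and limits of market }k. \tag{2d}$$
Dropping (2d) gives the high point relaxation, with value $\phi^{\rm HP}$. The price of decentralization is
$$P(m,d)=\sup\ \phi_d/\phi^{\rm HP},$$
taken over all $m$-market instances with $0<\phi^{\rm HP}<\infty$. Both kinds of limit are allowed in $P$. We write $P^{\rm ord}$ when only ordinary limits are allowed, and $P^{\rm one}$ when both kinds are allowed but each market has one type.

Limits have a simple geometric meaning. On an atomless probability space, define the *tail curve* of a centered loss by
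$$F_X(u)=\max\{\mathbb E[gX]:0\le g\le1,\ \mathbb Eg=u\},\qquad u\in[0,1].$$
It is concave and nonnegative, and it satisfies
$$D_\alpha(X)=\frac{F_X(1-\alpha)}{1-\alpha},\qquad \mathbb E(X-\eta)^+=\max_u\{F_X(u)-\eta u\}. \tag{3}$$
An ordinary limit therefore bounds the curve at one point, and a pinned limit bounds it by a line.

## 4. The price of decentralization

Let $\zeta=D_\alpha(Z)$ for a standard normal $Z$, and put $c=\zeta^{-1}\sqrt{\alpha/(1-\alpha)}$. Define
$$G(m,d)=\min_{\Delta\ge0}\Big\{\sqrt{\tfrac{d-1}{2}\sinh\Delta}+c\sqrt m\,e^{-(d-1)\Delta/2}\Big\}. \tag{4}$$

**Theorem 1 (Price of CVaR limits).** *Uniformly in $d\ge1$,*
$$P(m,d)=(1+o(1))\,G(m,d),\qquad P(m,d)\le P^{\rm ord}(m,d)\le(2+o(1))\,G(m,d).$$
*Moreover, $P^{\rm ord}(m,d)=(1+o(1))G(m,d)$ if $d=1$ or $d/\ln m\to\infty$.*

**Proposition 1 (Closed forms).** *We have $G(m,1)=c\sqrt m$, and $G(m,d)\ge(1-o(1))\sqrt{(\ln m)/2}$ uniformly in $d$. Furthermore,*
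$$G(m,d)\sim\begin{cases} d\,c^{1/d}\,(2\sqrt{d-1})^{-(d-1)/d}\;m^{1/(2d)} & \text{for fixed } d\ge2,\\[4pt] \sqrt{\tfrac d2\sinh\tfrac{\ln m}{d}} & \text{if } d\to\infty.\end{cases}$$

Both statements are proved in Appendix A.

In (4), $\Delta$ is the spacing of the limits. The first term is the variance that the SAs can hide between consecutive limits. The second comes from rare extreme outcomes beyond the outermost limits, which do not diversify even though the markets are independent. Spreading the limits reduces the second term and increases the first.

## 5. Solution strategy

Put $N=\lceil m/\sqrt{\ln m}\,\rceil$. Let $\Delta$ be the smaller of a minimizer in (4) and $(\ln N)/(d-1)$, with $\Delta=0$ if $d=1$. Define
$$\bar y=\tfrac12\ln\tfrac{\alpha}{1-\alpha},\qquad y_j=\bar y+\big(j-\tfrac{d+1}2\big)\Delta,\qquad j=1,\dots,d.$$
The MIC minimizes $\sigma\ge0$ over $(\sigma,\boldsymbol\theta,\mathbf z,\mathbf x)$, subject to (2b), (2c) and
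$$\mathbb E(X_{kt}-\sigma\sinh y_j)^+\le\theta_{kj}\quad\text{for all }k,t,j, \tag{5a}$$
$$\sum_k\theta_{kj}\le\tfrac12\,m\,\sigma e^{-y_j}\quad\text{for all }j. \tag{5b}$$
It then announces $\mathbf z$ and the pinned limits (5a). All SAs face the same $d$ thresholds, and they share $d$ additive risk budgets.

With finitely many scenarios per market and constant fees, this is a linear program. With piecewise constant fees, the mixed-integer linearizations of Nasini et al. (2022) apply to (2b).

**Proposition 2 (Safety).** *Suppose (5b) holds. Any independent centered losses $X_1,\dots,X_m$ that obey the limits (5a) satisfy*
$$D_\alpha\Big(\sum_kX_k\Big)\le(1+o(1))\,\zeta\sigma\sqrt m\,G(m,d).$$

**Proposition 3 (Attainability).** *Every family of portfolios $\mathbf x$ satisfies (5a)–(5b) for some $\boldsymbol\theta$ and some*
$$\sigma\le(1+o(1))\,\frac{\rho(\mathbf x)}{\zeta\sqrt m}.$$

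Appendix A proves both propositions, with error terms uniform in $d$ and in the instance.

When the limits accept a solution of the relaxation, every best response has at least the expected return of that solution. Constraint (2b) therefore survives delegation. The program thus guarantees risk at most $(1+o(1))G(m,d)\phi^{\rm HP}$, however the SAs break ties.

## 6. Optimality bounds

One market defeats every system of CVaR limits. Write
$$\omega(u)=\sqrt{u(1-u)},\qquad I=[1/N,\,1-1/N].$$
Fix a small $\varepsilon>0$ and a multiple $s$ of $N$, and consider the grid $\{0,1/s,\dots,1\}$. Let $F^*$ interpolate $\omega$ linearly at $0$, at $1$ and at the grid points in $I$. Let $\mathcal P$ be the polytope of concave functions $F$ that are linear between grid points, vanish at $0$ and $1$, and satisfy $F^*\le F\le\sqrt N$.

The *exploiting type* has $s$ equiprobable scenarios and one asset for each vertex $F$ of $\mathcal P$. The unexpected loss of this asset in scenario $i$ is the slope of $F$ on the $i$th cell. Its expected return is $\nu(1+\varepsilon N^{-1/2}\int_0^1F)$, for a constant $\nu>0$. Enlarging the tail curve thus earns a very small premium. Rescaling all returns and $r$ leaves every ratio unchanged, so rates of return can be kept above $-1$.

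**Proposition 4 (Exploitation).** *Let $m$ be sufficiently large in terms of $\alpha,\varepsilon$, and let $s$ be sufficiently large in terms of $\alpha,\varepsilon,m$. Suppose every SA has the exploiting type and faces $d$ limits of either kind, with $d$ arbitrary. If the best responses invest total amounts $w_k$, their losses satisfy*
$$D_\alpha\Big(\sum_kX_k\Big)\ge(1-C\varepsilon)\,\frac{\zeta\,G(m,d)}{\sqrt m}\sum_kw_k.$$

This market also shows that the polynomial loss does not depend on private information.

**Theorem 2 (One type per market).** *Uniformly in $d$,*
$$P^{\rm one}(m,d)\ge(1-o(1))\,\frac{G(m,d)}{\sqrt{(\ln m)/2}}.$$
*If $(\ln m)/d\to h\in[0,\infty)$, then $P^{\rm one}(m,d)\to\sqrt{(\sinh h)/h}$, read as $1$ at $h=0$.*

See Appendix A for both proofs.

Since the price is nonincreasing in $d$, we have $P^{\rm one}\to1$ exactly when $d/\ln m\to\infty$. When $d$ is at least of order $\ln m$, private information multiplies the price by $(1+o(1))\sqrt{(\ln m)/2}$.

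## 7. Other regulation instruments

A *comonotonic additive limit* is a constraint $\mu(X)\le\theta$, where $\theta\ge0$ and $\mu$ is real-valued, positively homogeneous and additive over comonotonic losses. This covers value at risk, weighted CVaR and all distortion risk measures of the unexpected loss.

**Theorem 3 (Comonotonic additive limits).** *Suppose the MIC may impose any $d$ comonotonic additive limits on each SA, tailored to the instance. For $m\ge m_0(\alpha)$ and every $d$, the price is at least*
$$\frac1{30}\Big(\frac{\ln m}{\ln 4d}\Big)^{1/4}.$$

A bounded price therefore requires $d\ge m^{\Omega(1)}$. The dependence on $m$ disappears if the hinge in (1) is replaced by
$$f_\lambda(x)=\tfrac12\big(x+\sqrt{x^2+\lambda^2}\big).$$
A *smoothed limit* is a constraint $\mathbb Ef_\lambda(X-\eta)\le\theta$.

**Theorem 4 (Smoothed limits).** *For every $m$:*

*(i) With one smoothed limit per SA, the price is at most $C$.*

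*(ii) For each $\varepsilon>0$ there are integers $n$ and $d$, depending only on $\alpha$ and $\varepsilon$, with the following property. If the MIC offers each SA at most $n$ lists of $d$ smoothed limits, and the SA must obey one list of its choice, then the price is at most $1+\varepsilon$.*

The two theorems are established in Appendix A. Part (i) is a direct consequence of the classical $L^1$ estimate, and serves as a benchmark for Theorems 1 and 3.

## 8. Conclusions

Once the MIC cares about the total loss, the multi-market game is no longer equivalent to its high point relaxation. For many independent markets at a fixed confidence level, the gap is described as follows.

- With $d$ pinned limits it is asymptotically $G(m,d)$, and the program of Section 5 attains this guarantee. Ordinary limits are asymptotically at most twice as costly.
- Under private information no number of CVaR limits keeps the gap bounded, while one smoothed limit does.

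These are worst-case results, and the error terms in our proofs decay slowly. They are not estimates for a particular data set. Two directions remain open:

- the exact constant for ordinary limits when $2\le d=O(\ln m)$;
- sharp upper bounds for markets with common factors, or for confidence levels that tend to one with $m$.

## Appendix A: Proofs

### Preliminaries

We use the following standard facts (Müller & Stoyan 2002). Tail curves add over comonotonic losses, and $\max F_X=\mathbb E|X|/2$. The relation $F_X\le F_{X'}$ is the convex order, which is preserved by independent sums. The functional $D_\alpha$ is subadditive and positively homogeneous. Every nonnegative concave function on $[0,1]$ satisfies
$$F(v)\le\max\Big\{\frac vu,\frac{1-v}{1-u}\Big\}F(u),\qquad 0<u<1. \tag{6}$$

Let $X_k$ be independent and centered, with total variance $v>0$. Goldstein (2010, Theorem 1.1) bounds the $L^1$ Wasserstein distance between $\sum_kX_k$ and $\sqrt v\,Z$ by $v^{-1}\sum_k\mathbb E|X_k|^3$. If all $|X_k|\le B$, this distance is at most $B$, so
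$$\Big|D_\alpha\Big(\sum_kX_k\Big)-\zeta\sqrt v\Big|\le\frac B{1-\alpha}. \tag{7}$$

Put
$$H(x)=\min\{x^2,|x|\},\qquad \psi_{\lambda,\eta}(x)=f_\lambda(x-\eta)-f_\lambda(-\eta)-xf_\lambda'(-\eta).$$
For $0<\lambda\le1$ we have $0<f_\lambda'<1$, $0<f_\lambda''\le\lambda^{-1}$ and $|f_\lambda'''|\le\lambda^{-2}$. These bounds and the formula $\psi_{1,0}(x)=(\sqrt{1+x^2}-1)/2$ give
$$0\le\psi_{\lambda,\eta}\le H/\lambda,\qquad|\partial_\eta\psi_{\lambda,\eta}|\le H/\lambda^2,\qquad H/6\le\psi_{1,0}\le H/2. \tag{8}$$

The first lemma is classical. We include a short proof.

**Lemma 1.** *Let $X_k$ be independent and centered, with sum $S$. If $D_\alpha(S)\le1$, then $\sum_k\mathbb EH(X_k)\le C$. Conversely, if $\sum_k\mathbb EH(X_k)\le K$, then $\mathbb E|S|\le\sqrt K+2K$.*

*Proof.* For the converse, split each variable according to whether $|X_k|\le1$, and center both parts.

For the first claim, (6) gives $\mathbb E|S|\le C$. Let $Y_k$ be the difference of two independent copies of $X_k$. Unless all $Y_k$ vanish, choose $\lambda$ with $\sum_k\mathbb EH(Y_k/\lambda)=1$. Let $\xi_k$ be $Y_k/\lambda$ clipped to $[-1,1]$. Then $\prod_k\mathbb E\cos\xi_k\ge1-\frac12\sum_k\mathbb E\xi_k^2\ge\frac12$. By symmetry,
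$$2\mathbb E|S|\ge\mathbb E\Big[\Big(\sum_kY_k\Big)\sin\Big(\sum_k\xi_k\Big)\Big]=\sum_k\mathbb E[Y_k\sin\xi_k]\prod_{j\ne k}\mathbb E\cos\xi_j\ge\frac{\lambda\sin1}2.$$
Thus $\lambda\le C$ and $\sum_k\mathbb EH(Y_k)\le C$. Jensen's inequality for $\psi_{1,0}$, together with (8), transfers this bound to the $X_k$. ∎

**Lemma 2.** *Fix $\varepsilon>0$ and let $m$ be large. Let $W_k$ be independent, with standard deviations $\sigma_k$ and $|W_k-\mathbb EW_k|\le2\sqrt N$. There is a variable $g\in[0,1]$, determined by the $W_k$ and independent noise, such that $|\mathbb Eg-(1-\alpha)|\le\varepsilon$ and*
$$\operatorname{Cov}(g,W_k)\ge(1-\varepsilon)(1-\alpha)\zeta\,\frac{\min\{\sigma_k,\sigma_k^2\}}{\sqrt m}\quad\text{for all }k.$$

*Proof.* Smooth the indicator of the upper $(1-\alpha)$-tail of $Z$. This gives a function $\chi$ with values in $[0,1]$ and two bounded derivatives, such that
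$$|\mathbb E\chi(Z)-(1-\alpha)|\le\varepsilon/2,\qquad\mathbb E\chi'(Z)=\mathbb E[Z\chi(Z)]\ge(1-\varepsilon/2)(1-\alpha)\zeta.$$
Put $\xi_k=(W_k-\mathbb EW_k)/(\sqrt m\max\{\sigma_k,1\})$, so that $|\xi_k|\le2\sqrt{N/m}=o(1)$. Add an independent centered normal variable to $\sum_k\xi_k$ to obtain a variable $T$ of variance one. By Goldstein's theorem, $T$ is at Wasserstein distance $o(1)$ from $Z$.

Expanding $\chi$ around $T-\xi_k$ gives
$$\mathbb E[\chi(T)\xi_k]=\mathbb E\xi_k^2\,\big(\mathbb E\chi'(Z)+o(1)\big),$$
uniformly in $k$ and in the laws. Take $g=\chi(T)$. ∎

**Lemma 3.** *Let $\ell_1,\dots,\ell_d$ be affine and nonnegative on $[0,1]$, with $\min_I\ell_j/\omega=1$. Then $\ell_j\le\sqrt N$ on $[0,1]$. If $L=\min_j\ell_j$ and $U$ is uniform on $[0,1]$, then, uniformly in $d$ and in the lines,*
$$\operatorname{sd}(L'(U))+\frac{\sqrt m}\zeta\Big(L(1)+\frac\alpha{1-\alpha}L(0)\Big)\ge G(m,d)-C(\ln m)^{1/4}.$$

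*Proof.* Write $\ell_j(u)=a_ju+b_j(1-u)$ and substitute $u=1/(1+e^{2y})$. The interval $I$ becomes $|y|\le Y$, where $e^{2Y}=N-1$, and
$$\ell_j/\omega=a_je^{-y}+b_je^y.$$
In this proof, let $y_j$ be a point where the minimum value $1$ is attained. Then $a_j,b_j\le e^Y<\sqrt N$ and $a_jb_j\le\frac14$. The first-order conditions give
$$\begin{aligned}y_j<Y&\ \Longrightarrow\ a_j\le\tfrac12e^{y_j},\quad b_j\ge\tfrac12e^{-y_j},\\ y_j>-Y&\ \Longrightarrow\ a_j\ge\tfrac12e^{y_j},\quad b_j\le\tfrac12e^{-y_j}.\end{aligned} \tag{9}$$

Each line supports the concave function $L$ at its contact point. Delete duplicates, and order the remaining $n\le d$ lines by increasing slope $c_j=a_j-b_j$. Then $y_1\le\dots\le y_n$, $L(1)=a_1$ and $L(0)=b_n$. If consecutive lines cross at $v_j$, then
$$(c_{j+1}-c_j)L(v_j)=a_{j+1}b_j-a_jb_{j+1}\ge\tfrac12\sinh(y_{j+1}-y_j).$$
The inequality follows from (9) if $y_j<y_{j+1}$, and from $L\ge0$ otherwise.

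Summation by parts gives
$$\int_0^1(L')^2=c_1a_1-c_nb_n+\sum_{j<n}(c_{j+1}-c_j)L(v_j).$$
Define $\Delta\ge0$ by $(d-1)\Delta=y_n-y_1$, with $\Delta=0$ if $d=1$. Subtracting $(a_1-b_n)^2$ and using the convexity of $\sinh$ on $[0,\infty)$, we obtain
$$\operatorname{Var}L'(U)\ge\tfrac12\sum_{j<n}\sinh(y_{j+1}-y_j)-a_1b_1-a_nb_n\ge\tfrac{d-1}2\sinh\Delta-\tfrac12.$$

Finally, (9) gives $2a_1\ge e^{y_1}-e^{-Y}$ and $2b_n\ge e^{-y_n}-e^{-Y}$. By the arithmetic–geometric mean inequality,
$$a_1+\frac\alpha{1-\alpha}b_n\ge c\zeta\,e^{-(d-1)\Delta/2}-Ce^{-Y}.$$
Since $\sqrt m\,e^{-Y}\le C(\ln m)^{1/4}$, the claim follows from (4). ∎

**Lemma 4.** *Let $(X_k)$ and $(X_k')$ be two families of independent centered variables, with $\sum_k\mathbb EH(X_k)\le K$ and $\sum_k\mathbb EH(X_k')\le K$. Let $0<\lambda\le1$ and $e_k\ge0$. Suppose that*
$$\mathbb E\psi_{\lambda,\eta}(X_k')\le\mathbb E\psi_{\lambda,\eta}(X_k)+e_k\quad\text{for all }k\text{ and all }|\eta|\le\lambda^{-2}.$$
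*Then, with $C_K$ depending only on $\alpha$ and $K$,*
$$D_\alpha\Big(\sum_kX_k'\Big)\le D_\alpha\Big(\sum_kX_k\Big)+\frac{\sum_ke_k}{1-\alpha}+C_K\lambda.$$

*Proof.* Take the two families independent, with sums $S$ and $S'$. Let $\eta^*$ be an $\alpha$-quantile of $S$, and put
$$V_k=\eta^*-\sum_{j<k}X_j'-\sum_{j>k}X_j.$$
Lemma 1 and Markov's inequality give $|\eta^*|\le C_K$ and $\mathbb P(|V_k|>\lambda^{-2})\le C_K\lambda^2$. Replacing one variable at a time and using (8),
$$\mathbb Ef_\lambda(S'-\eta^*)-\mathbb Ef_\lambda(S-\eta^*)=\sum_k\mathbb E\big[\psi_{\lambda,V_k}(X_k')-\psi_{\lambda,V_k}(X_k)\big]\le\sum_ke_k+C_K\lambda.$$
Now apply (1) and $x^+\le f_\lambda(x)\le x^++\lambda/2$. ∎

### Proof of Proposition 1

The case $d=1$ is immediate. For the uniform lower bound, put $\Lambda=(d-1)\Delta$. The expression in (4) is at least $\sqrt{\Lambda/2}+c\sqrt m\,e^{-\Lambda/2}$. If $\Lambda\le\ln m-2\ln\ln m$, its second term is at least $c\ln m$. Otherwise its first term is at least $(1-o(1))\sqrt{(\ln m)/2}$.

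For fixed $d\ge2$ the minimizer tends to infinity, because bounded $\Delta$ gives order $\sqrt m$ and $\Delta=(\ln m)/d$ gives order $m^{1/(2d)}$. With $w=e^{\Delta/2}$, the expression is therefore asymptotic to $\frac12\sqrt{d-1}\,w+c\sqrt m\,w^{-(d-1)}$. Minimizing over $w$ gives the stated formula.

Now let $d\to\infty$. Put $h=(\ln m)/d$ and $K=d\min\{1,h\}$, so that $K\to\infty$. The quantity $G_0^2=\frac d2\sinh h$ has order $Ke^h$. The second term of (4) equals
$$c\exp\big(h/2+(d-1)(h-\Delta)/2\big).$$
At $\Delta=h$ it is $o(G_0)$, so $G\le(1+o(1))G_0$. At a minimizer it is at most $2G_0$, so $(d-1)(h-\Delta)\le\ln K+C$. Thus $\Delta\ge h-o(\min\{1,h\})$, and the first term is at least $(1-o(1))G_0$. ∎

### Proof of Proposition 2

If $\sigma=0$, all losses vanish. Otherwise rescale so that $\sigma=1$, and put $\eta_j=\sinh y_j$ and $b_j=e^{-y_j}/2$. Let $W_k$ be $X_k$ clipped to $[\eta_1,\eta_d]$, so that
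$$X_k=W_k+(X_k-\eta_d)^+-(\eta_1-X_k)^+.$$
For $V\ge0$ we have $D_\alpha(V)\le\frac\alpha{1-\alpha}\mathbb EV$ and $D_\alpha(-V)\le\mathbb EV$. Also $\mathbb E(\eta_1-X_k)^+=\eta_1+\mathbb E(X_k-\eta_1)^+$. By (5b), the outer parts contribute at most
$$\frac m2\Big(\frac\alpha{1-\alpha}e^{-y_d}+e^{y_1}\Big)=m\,c\zeta\,e^{-(d-1)\Delta/2}. \tag{10}$$

For the clipped parts, consider
$$J(x)=2\eta_1x-\eta_1^2+\sum_{j<d}(\eta_{j+1}-\eta_j)\big[(x-\eta_j)^++(x-\eta_{j+1})^+\big].$$
This function interpolates $x^2$ at the thresholds and continues along its tangents outside them. Since $\bar\eta=\sinh\bar y$ lies in $[\eta_1,\eta_d]$,
$$(W_k-\bar\eta)^2\le J(X_k)-2\bar\eta X_k+\bar\eta^2.$$
Take expectations and apply (5b). The identity $\eta_{j+1}b_j-\eta_jb_{j+1}=\frac12\sinh\Delta$ then gives
$$\begin{aligned}\frac1m\sum_k\operatorname{Var}W_k&\le\bar\eta^2-\eta_1^2+\sum_{j<d}(\eta_{j+1}-\eta_j)(b_j+b_{j+1})\\&=\bar\eta^2+\tfrac{d-1}2\sinh\Delta+\eta_db_d-\eta_1(\eta_1+b_1)\\&\le\tfrac{d-1}2\sinh\Delta+\bar\eta^2+\tfrac12.\end{aligned}$$

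Apply (7) with $B=\eta_d-\eta_1\le C\sqrt N$, and add (10):
$$D_\alpha\Big(\sum_kX_k\Big)\le\zeta\sqrt m\Big(\sqrt{\tfrac{d-1}2\sinh\Delta}+c\sqrt m\,e^{-(d-1)\Delta/2}+C\Big).$$
Capping $\Delta$ at $(\ln N)/(d-1)$ increases the value in (4) by at most $c\sqrt{m/N}\le c(\ln m)^{1/4}$. This is $o(G)$ by Proposition 1. ∎

### Proof of Proposition 3

The case $\rho(\mathbf x)=0$ is trivial, so normalize $\rho(\mathbf x)=1$. Put $\gamma=(\ln m)^{-1/8}$. Let $X'_{kt}$ be $X_{kt}$ clipped to $[-\gamma,\gamma]$ and then centered. The variables $X'_{kt}$ and $X_{kt}-X'_{kt}$ are comonotonic, so their tail curves add. Define
$$\sigma_k^2=\max_t\operatorname{Var}X'_{kt},\qquad b_k=\max_t\mathbb E(|X_{kt}|-\gamma)^+.$$
The Cauchy–Schwarz inequality bounds the first curve by $\sigma_k\omega$, and the second is at most $b_k$. Hence
$$F_{X_{kt}}\le B_k:=\sigma_k\omega+b_k. \tag{11}$$

Since $F_{X'_{kt}}\le F_{X_{kt}}$, the sum of the clipped losses has $D_\alpha\le1$ for every type profile. Apply (7) to a profile attaining all the $\sigma_k$. Apply Lemma 1 and $(|x|-\gamma)^+\le H(x)/\gamma$ to a profile attaining all the $b_k$. The results are
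$$\sum_k\sigma_k^2\le\frac{1+o(1)}{\zeta^2},\qquad\sum_kb_k\le\frac C\gamma. \tag{12}$$
The rest of the proof uses only (11) and (12).

Let $\sigma_0^2$ and $b$ be the averages of the $\sigma_k^2$ and the $b_k$, and set
$$\sigma^2=(\sigma_0+2b)^2+4b\gamma^{3/2}.$$
Then $m\sigma^2\le(1+o(1))/\zeta^2$. For large $m$, the thresholds $\eta_j=\sigma\sinh y_j$ satisfy $|\eta_j|\le C\sqrt{N/m}\le\gamma^{3/2}$. By (3) and (11), constraint (5a) holds with
$$\theta_{kj}=\max_u\{B_k(u)-\eta_ju\}=\tfrac12\Big(\sqrt{\sigma_k^2+\eta_j^2}-\eta_j\Big)+b_k.$$
Concavity of the square root and the definition of $\sigma$ give
$$\frac2m\sum_k\theta_{kj}\le\sqrt{\sigma_0^2+\eta_j^2}+2b-\eta_j\le\sqrt{\sigma^2+\eta_j^2}-\eta_j=\sigma e^{-y_j},$$
which is (5b). ∎

### Proof of Proposition 4

Take $s$ so large that $F^*\ge(1-\varepsilon)\omega$ on $I$.

*Shape of a best response.* The assets of one market are comonotonic. The portfolios of total weight $w>0$ therefore have exactly the tail curves $wF$ with $F\in\mathcal P$, and their expected return increases strictly with $\int F$.

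Let $wF$ be a best response. For each limit there is a line $\ell_j\ge F$ such that the limit accepts every tail curve below $w\ell_j$. For a pinned limit, take $(\theta+\eta u)/w$. For an ordinary limit, take a supporting line of $F$ at $1-\alpha'$.

Interpolate $\min\{\sqrt N,\ell_1,\dots,\ell_d\}$ at the interior grid points, with value zero at both ends. The result belongs to $\mathcal P$, dominates $F$ and lies below every $\ell_j$. By optimality it equals $F$.

Now divide each $\ell_j$ by $\min_I\ell_j/\omega$, which is at least $1-\varepsilon$. The rescaled lines satisfy the hypotheses of Lemma 3, and so are at most $\sqrt N$. Hence, in each market with $w_k>0$, there is a function $L_k$ as in Lemma 3 with $F\ge(1-\varepsilon)L_k$ at the interior grid points. If $w_k=0$, choose any such function.

Let $W_k$ be the slope of the grid interpolant of $L_k$ on the realized cell, and put
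$$\tilde X_k=W_k+sL_k(0)\mathbf 1_{\{\text{first scenario}\}}-sL_k(1)\mathbf 1_{\{\text{last scenario}\}}.$$
The tail curve of $\tilde X_k$ interpolates $L_k$ at the interior grid points and vanishes at the ends. Therefore $X_k$ dominates $(1-\varepsilon)w_k\tilde X_k$ in convex order. Moreover $|W_k|\le\sqrt N$. Since $L_k'$ is monotone,
$$|\operatorname{sd}(W_k)-\operatorname{sd}(L_k'(U))|\le2\sqrt{N/s}.$$

*A common tail event.* Take $g$ from Lemma 2 and modify it as follows. Set $\tilde g=0$ if some market is in its last scenario. Otherwise set $\tilde g=1$ if some market is in its first scenario, and $\tilde g=g$ in the remaining case. Then $\mathbb P(\tilde g\ne g)\le2m/s$.

Since $\mathbb EW_k=L_k(1)-L_k(0)$,
$$\mathbb E[\tilde g\tilde X_k]=\operatorname{Cov}(g,W_k)+(\mathbb Eg)L_k(1)+(1-\mathbb Eg)L_k(0)+O(m\sqrt N/s).$$
Use Lemmas 2 and 3, Proposition 1 and the inequality $\min\{\sigma,\sigma^2\}\ge\sigma-1$. For large $m$, and then large $s$, they give
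$$\mathbb E[\tilde g\tilde X_k]\ge(1-C\varepsilon)(1-\alpha)\,\frac{\zeta G(m,d)}{\sqrt m}\quad\text{for every }k.$$
Finally, $|\mathbb E\tilde g-(1-\alpha)|\le2\varepsilon$. By (3) and (6),
$$D_\alpha\Big(\sum_kw_k\tilde X_k\Big)\ge\frac{1-C\varepsilon}{1-\alpha}\sum_kw_k\,\mathbb E[\tilde g\tilde X_k].$$
None of the requirements on $m$ and $s$ involves $d$. ∎

### Proof of Theorem 1

*Upper bound on $P$.* Apply Propositions 2 and 3 to nearly optimal solutions of the relaxation. As noted in Section 5, the best responses satisfy (2b).

*Lower bound on $P$.* All markets have the same types, which are equiprobable, and the fee is $\frac12$. One type is the exploiting type with $\nu=\varepsilon/2$, so its assets have expected return at most $\varepsilon$.

For each of the $n$ grid points $v\in I$ there is also a *skilled* type. It has a single asset, with expected return $1$, whose unexpected loss is a standardized Bernoulli variable with parameter $v$. This loss is bounded by $\sqrt N$ and has tail curve
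$$F_v(u)=\omega(v)\min\Big\{\frac uv,\frac{1-u}{1-v}\Big\}.$$
Outside $I$ we have $\max_vF_v=F^*$. On $I$, both functions converge uniformly to $\omega$ as $s\to\infty$. So $\max_vF_v\ge(1-\varepsilon)F^*$ for large $s$.

Set $r=n/(2(n+1))$. In the relaxation, take $z_k=1/m$, let the skilled types invest fully, and let the exploiting type invest nothing. By (7),
$$\phi^{\rm HP}\le(1+o(1))\zeta/\sqrt m.$$

In any feasible solution, (2b) forces $\sum_{k,v}(z_k-x_{kv})\le\varepsilon$. Thus the numbers $x_k^-=\min_vx_{kv}$ satisfy $\sum_kx_k^-\ge1-\varepsilon$. In particular, $\phi^{\rm HP}>0$.

Now consider a feasible solution of the bilevel problem. Both kinds of limit are pointwise upper bounds on the tail curve. The limits of market $k$ accept every $x_{kv}F_v$, so they accept $(1-\varepsilon)x_k^-F^*$. The exploiting type can afford this portfolio. Comparing expected returns, its best response has
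$$(1+\varepsilon)w_k\ge(1-\varepsilon)x_k^-.$$
Proposition 4 gives $\phi_d\ge(1-C\varepsilon)\zeta G/\sqrt m$. Since $\varepsilon$ is arbitrary, $P\ge(1-o(1))G$ uniformly in $d$.

*Ordinary limits.* Clearly $P^{\rm ord}\ge P$. For the upper bounds, start from (11) and (12), enlarging the $\sigma_k$ negligibly so that they are positive.

Each pinned limit constructed in Proposition 3 has the form $F\le\ell$, where $\ell(u)=au+b(1-u)$ and $a,b>0$. Replace it by the weaker ordinary limit $F(u_*)\le\ell(u_*)$ at $u_*=b/(a+b)$. By (6), this implies
$$F(u)\le2\max\{au,\,b(1-u)\}\le2\ell(u).$$
So half of any accepted loss obeys the pinned limits, and Proposition 2 gives $P^{\rm ord}\le(2+o(1))G$.

For $d=1$, impose $F(1-\alpha)\le B_k(1-\alpha)$. Subadditivity, (12) and the Cauchy–Schwarz inequality bound the risk by
$$\frac1{1-\alpha}\sum_kB_k(1-\alpha)\le(1+o(1))c\sqrt m.$$

If $d/\ln m\to\infty$, impose $F(u_j)\le B_k(u_j)$ at $d$ points from $1/m$ to $1-1/m$, equally spaced in $\ln(u/(1-u))$. Their spacing $\epsilon$ tends to zero. Applying (6) to $F$ and then to $B_k$ gives $F\le e^\epsilon B_k$ between the extreme points. Outside them it gives $F\le2B_k(1/m)$.

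By (12), $\sum_kB_k(1/m)\le C/\gamma$. Accepted losses, multiplied by $e^{-\epsilon}$, therefore satisfy (11) and (12) with $b_k$ replaced by $b_k+2B_k(1/m)$. The last part of the proof of Proposition 3, followed by Proposition 2, bounds their total risk by $(1+o(1))G$. ∎

### Proof of Theorem 2

*Lower bound.* Use only the exploiting type, with $\nu=1$, fee $\frac12$ and $r=\frac12$. Then (2b) forces $\sum_kw_k\ge1/(1+\varepsilon)$, and Proposition 4 applies.

In the relaxation, invest $1/m$ in the curve $F^*$ in each market. With $e^{2Y}=N-1$, the corresponding loss per unit invested is bounded by $\sqrt N$ and has variance at most
$$2+\int_I(\omega')^2=2+\int_{-Y}^Y\tfrac12\tanh^2y\,dy\le2+Y.$$
By (7), $\phi^{\rm HP}\le(1+o(1))\zeta\sqrt{(\ln m)/(2m)}$. This proves the first claim. With Proposition 1, it also gives the lower bound in the second.

*Upper bound.* Let $X_k$ be the losses of a solution of the relaxation, normalized to have risk one. By Lemma 1, $\sum_k\mathbb EH(X_k)\le C$. Fix $h'>h$ and put $\kappa^2=(\sinh h')/h'$. Fix also $\lambda\in(0,1]$, a small $\beta\in(0,1)$ and a large $M$.

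Give market $k$ the limits $\mathbb E(X-\eta)^+\le\mathbb E(X_k-\eta)^+$ at the following thresholds and their negatives:

- zero;
- a grid from $\beta$ to $M$ with mesh at most $\beta^2$;
- the points $\beta e^{-h'(i+v_k)}$ for $0\le i\le\lceil(\ln m)/(2h')\rceil$, where $v_k\in[0,1]$.

There are $(\ln m)/h'+O(1)$ thresholds, which is at most $d$ for large $m$.

For $|x|<\beta$, let $Q(x)$ be the product of the distances from $x$ to its two neighboring thresholds. On the two cells adjacent to zero, $Q\le\beta^2/m$. For a full geometric grid with a uniformly random shift, the mean of $Q(x)/x^2$ is
$$\frac1{h'}\int_0^{h'}(1-e^{-t})(e^{h'-t}-1)\,dt=\kappa^2-1.$$
Inserting $\pm\beta$ only decreases $Q$. We can therefore choose $v_k$ so that
$$\mathbb E[Q(X_k);|X_k|<\beta]\le(\kappa^2-1)\,\mathbb E[X_k^2;|X_k|<\beta]+\beta^2/m. \tag{13}$$

Let $\psi=\psi_{\lambda,\eta}$ with $|\eta|\le\lambda^{-2}$. Let $\bar\psi$ interpolate $\psi$ at the thresholds and continue with the slopes $\psi'(\pm\infty)$. Then $\bar\psi\ge\psi$, and $\bar\psi$ is an affine function plus a nonnegative combination of hinges at the thresholds. Every accepted loss $X_k'$ thus satisfies $\mathbb E\psi(X_k')\le\mathbb E\bar\psi(X_k)$.

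For fixed $\lambda$ and $\kappa$, there is an $\epsilon$ that tends to zero as $\beta\to0$ and $M\to\infty$, uniformly in $\eta$, $k$ and $m$, such that
$$\begin{aligned}\bar\psi(x)-\psi(x)&\le\epsilon H(x)&&\text{for }|x|\ge\beta,\\ \bar\psi(x)-\psi(x)&\le(\psi''(0)/2+\epsilon)\,Q(x)&&\text{for }|x|<\beta,\\ \psi(\kappa x)-\psi(x)&\ge(\psi''(0)/2-\epsilon)(\kappa^2-1)x^2&&\text{for }|x|<\beta.\end{aligned}$$
For the first inequality, the interpolation error is at most $\beta^4/\lambda$ when $\beta\le|x|\le M$. Beyond $M$ it is at most $|x|\,|\psi'(\pm\infty)-\psi'(\pm M)|$. The other two inequalities follow from $|\psi'''|\le\lambda^{-2}$.

Since $\psi(\kappa x)\ge\psi(x)$ everywhere, (13) yields
$$\mathbb E\psi(X_k')\le\mathbb E\psi(\kappa X_k)+2\kappa^2\epsilon\,\mathbb EH(X_k)+(\lambda^{-1}+\epsilon)\beta^2/m.$$
The same argument applies to $\psi_{1,0}$. By (8), for small $\beta$ and large $M$ it bounds $\sum_k\mathbb EH(X_k')$ by a constant depending only on $\alpha$ and $\kappa$.

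Apply Lemma 4 to $(X_k')$ and $(\kappa X_k)$. Letting $m\to\infty$, then $\beta\to0$ and $M\to\infty$, and then $\lambda\to0$, we obtain $\limsup P^{\rm one}\le\kappa$. Finally let $h'\downarrow h$. ∎

### Proof of Theorem 3

Put $n=\lfloor\log_4N\rfloor$ and $q=\lceil\ln4d\rceil$. We may assume $n\ge64$. We may also assume $q\le n$, since otherwise the claimed bound is below one.

Let $U$ be uniform on $[0,1]$, independently in each market. For $i\le n$, let $B_i$ be the standardized indicator of $\{U\le4^{-i}\}$. These variables are comonotonic, and their correlations lie in $[0,2^{-|i-j|}]$. For nonempty $A\subseteq\{1,\dots,n\}$, the sum $B_A=\sum_{i\in A}B_i$ therefore satisfies
$$|A|\le\operatorname{Var}B_A\le3|A|,\qquad|B_A|\le2\sqrt N.$$

For each $A$, create two single-asset types. The skilled type has loss $B_A/\sqrt{|A|}$ and expected return $1$. The unskilled type has loss $B_A$ and expected return $2^{-n-1}$. Types are equiprobable and the fee is $\frac12$. The target is the net return obtained when the skilled types invest fully and the others invest nothing.

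By (7), $\phi^{\rm HP}\le(1+o(1))\zeta\sqrt{3/m}$. As in the proof of Theorem 1, (2b) forces the smallest skilled holdings $x_k^-$ to satisfy $\sum_kx_k^-\ge\frac12$.

Fix a market with $x_k^->0$ and one of its limits $(\mu,\theta)$. If $\theta=0$, then every $\mu(B_i)\le0$, and the limit restricts no type. Otherwise put $e_i=x_k^-\mu(B_i)^+/\theta$. Acceptance of the skilled portfolios gives
$$\sum_{i\in A}e_i\le\sqrt{|A|}\quad\text{for every }A.$$
So the $q$ largest $e_i$ sum to at most $\sqrt q$. The others are each at most $1/\sqrt q$, and they sum to at most $\sqrt n$.

Choose $A$ at random, including each index independently with probability $\sqrt{q/n}$. Let $V$ be the sum over $A$ of the $e_i$ outside the $q$ largest. Then
$$\mathbb Ee^{\sqrt qV}\le e^{(e-1)q},\qquad\mathbb P(V>3\sqrt q)\le e^{-q}\le\frac1{4d}.$$
By Chebyshev's inequality, $|A|\ge\sqrt{nq}/2$ with probability at least $\frac12$. Hence some set $A_k$ of at least this size has $\sum_{i\in A_k}e_i\le4\sqrt q$ for all the limits of market $k$. The unskilled type $A_k$ then holds at least $x_k^-/(4\sqrt q)$.

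Apply Lemma 2 with $W_k=B_{A_k}$, taking $A_k$ arbitrary when $x_k^-=0$, and use (6). This gives
$$\rho(\mathbf x)\ge(1-o(1))\frac\zeta{\sqrt m}\sum_k\frac{x_k^-}{4\sqrt q}\cdot\frac{(nq)^{1/4}}{\sqrt2}.$$
The price is therefore at least $(1-o(1))(n/q)^{1/4}/(8\sqrt6)$. Since $n\sim\ln m/\ln4$ and $q\le2\ln4d$, the claim follows. ∎

### Proof of Theorem 4

Normalize a solution of the relaxation so that $\rho(\mathbf x)=1$. This is legitimate because rescaling a smoothed limit gives another smoothed limit. Put $H_k=\max_t\mathbb EH(X_{kt})$. Lemma 1, applied to a maximizing profile, gives $\sum_kH_k\le C$. For centered losses, any upper bound on $\mathbb E\psi_{\lambda,\eta}(X)$ is a smoothed limit.

(i) Impose $\mathbb E\psi_{1,0}(X)\le H_k$. By (8), every $X_{kt}$ is accepted, and every accepted loss has $\mathbb EH(X)\le6H_k$. Lemma 1 bounds the total risk by $C$.

(ii) Fix $\lambda\in(0,1]$ and a grid of mesh at most $\lambda^3$ in $[-\lambda^{-2},\lambda^{-2}]$. For each type $t$, form a list containing the limit in (i) and one further limit for each grid point $\eta$. That limit bounds $\mathbb E\psi_{\lambda,\eta}(X)$ by $\mathbb E\psi_{\lambda,\eta}(X_{kt})$, rounded up to a multiple of $\lambda H_k$.

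By (8), each bound takes at most $\lambda^{-2}+2$ values. The length of a list and the number of distinct lists are therefore bounded in terms of $\lambda$ alone. Each type can still choose its original portfolio, so (2b) holds.

Suppose SA $k$ chooses a loss $X_k'$ that obeys the list of some type $t_k$. By (8),
$$\mathbb E\psi_{\lambda,\eta}(X_k')\le\mathbb E\psi_{\lambda,\eta}(X_{kt_k})+8\lambda H_k\quad\text{for all }|\eta|\le\lambda^{-2}.$$
Lemma 4 gives $D_\alpha(\sum_kX_k')\le1+C\lambda$. Choose $\lambda$ with $C\lambda\le\varepsilon$. ∎
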